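# Internal Fat-Shattering and the Estimation of Error and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an unknown function from a known class is observed at random points, with additive noise of unknown distribution. We ask for which classes the examples reveal the error of a given hypothesis, and for which they reveal the variance of the noise. We show that each task is possible if and only if the *internal* fat-shattering function of the class is finite. This is the fat-shattering function with the requirement that the witness belong to the class, and it can be zero for classes that are not learnable. Polynomially many examples suffice if and only if it grows polynomially. If its value at the relevant scale is $d$, the sample complexity lies between $d^{1/3}$ and $d/\varepsilon^2$, up to logarithmic factors, and both extremes occur. For every class, we also determine exactly the best accuracy attainable from a finite sample.

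## 1. INTRODUCTION

In the model of Bartlett, Long, and Williamson [6], a learner receives noisy values of a target function at random points, and its hypothesis is judged by its distance from the target. They showed that a class is learnable in this sense exactly when its fat-shattering function, introduced by Kearns and Schapire [10], is finite. Their model differs from both noise-free and agnostic learning in that the error of a hypothesis cannot be read off a test set. Large residuals may come from a bad hypothesis or from heavy noise. If the class is learnable, we can tell these apart by learning the target. However, this is not always necessary. If the target $f$ is $\{0,1\}$-valued, then $f^2=f$, so for a noisy label $y$ the mean of $y^2-y$ is the noise variance, however complicated $f$ may be.

In this paper, we characterize the classes for which the error of a hypothesis, or the variance of the noise, can be estimated. In the definition of fat-shattering, functions in the class must pass above and below a witness in every possible pattern. We show that both tasks are possible if and only if the class cannot do this on arbitrarily large sets *when the witness is one of its own members*. The corresponding statement holds for polynomial sample sizes. For convex classes, and for classes containing the constants, it follows that the noise level can be estimated only if the class is learnable. On the other hand, quantizing a learnable class can destroy learnability, but it always leaves both tasks possible. When the tasks are impossible, we find the exact accuracy at which they become so.

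The lower bound disguises the oscillation of the class around one of its members as noise. Since the noise must be independent of the input, the oscillation must have nearly the same two amplitudes at every point. Arranging this leads to the exponent $1/3$, which turns out to be sharp. For the upper bounds, we cannot cover the class by a small number of functions. We use instead the fact that the distance from the target to any fixed member of the class can be estimated, and we interpolate between members.

Earlier work on these estimation problems mostly treats particular classes. Variance estimation has been studied for smoothness classes [5, 9, 17, 19] and linear classes [11], where it can be easier than learning. Estimation of the absolute error under gaussian noise is studied in [7, 13]. Devroye, Schäfer, Györfi, and Walk [8] show that no rate is possible for the residual variance without assumptions. Müller, Luo, and Barber [16] give limits on inference about the best risk in a class that interpolates the data, and Kothari and Livni [12] relate agnostic learning of binary classes to distinguishing structured labels from random ones. The idea of making a random target imitate noise is familiar from this literature. To our knowledge, the only sufficient condition previously available for general classes was learnability, and no characterization was known. Our upper bounds use a theorem of Alon, Hanneke, Holzman, and Moran [3] on partial concepts. Long [15] and Aiyer, Mansour, Moran, Shao, and Waknine [1] used partial concepts to find the exact scales for agnostic learning and uniform convergence.

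Section 2 defines the problems and states the characterization. Sections 3 and 4 prove the lower and upper bounds. Section 5 determines the limiting accuracy. Section 6 shows that neither bound can be improved by more than logarithmic factors.

## 2. DEFINITIONS AND MAIN RESULT

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $t_+$ for $\max(t,0)$. Throughout, $F$ is a nonempty class of functions from a set $X$ to $[0,1]$. As in [6], we disregard computation and assume that the sets and functions that arise are measurable. When $1/\tau$ is an integer, $Q_\tau$ denotes rounding to the nearest multiple of $\tau$, with ties rounded down. The distance between two distributions $\mu$ and $\nu$ means $\sup_E|\mu(E)-\nu(E)|$.

### The Estimation Problems

Let $\mathscr D$ be the set of distributions on $[-2,2]$ that have mean zero and a density of total variation at most $2$. This is a bounded admissible noise distribution class in the sense of [6]. An example is a pair $(x,y)$ with $y=f(x)+\eta$, where $f\in F$, the point $x$ has distribution $P$, and $\eta$ is independent of $x$ with distribution $D\in\mathscr D$. Examples are independent, and $f$, $P$, and $D$ are unknown. For $h:X\to[0,1]$, let

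$$\mathbf{er}_{P,f}(h)=\int_X|h-f|\,dP,\qquad \sigma^2=\mathbf E\,\eta^2 .$$

**DEFINITION 1.** Let $m^{\rm err}_F(\varepsilon)$ be the least $m\ge1$ for which some randomized algorithm, given $h$ and $m$ examples, estimates $\mathbf{er}_{P,f}(h)$ to within $\varepsilon$ with probability at least $2/3$, for all $h$, $f$, $P$, and $D$. Define $m^{\rm var}_F(\varepsilon)$ in the same way for estimating $\sigma^2$. These numbers are infinite if no such $m$ exists.

Taking a median of independent estimates gives confidence $1-\delta$ at the cost of a factor $O(\log(1/\delta))$.

We speak of **dependent noise** if the distribution of $\eta$ may depend on $x$, subject only to $|\eta|\le2$ and $\mathbf E(\eta\mid x)=0$. We prove the lower bound for noise in $\mathscr D$ and the general upper bounds for dependent noise. Hence Theorems 3, 6, 10, and 11 hold in both models.

### Internal Shattering

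**DEFINITION 2.** Let $\alpha,\beta>0$. Points $x_1,\dots,x_d$ are **internally $(\alpha,\beta)$-shattered** by $F$ if there is a *witness* $g\in F$ such that, for every $S\subseteq\{1,\dots,d\}$, some $f\in F$ satisfies

$$f(x_i)\ge g(x_i)+\beta\quad(i\in S),\qquad f(x_i)\le g(x_i)-\alpha\quad(i\notin S).$$

Let $\operatorname{ifat}_F(\alpha,\beta)\in\{0,1,\dots,\infty\}$ be the supremum of such $d$. The **internal fat-shattering function** of $F$ is $\operatorname{ifat}_F(\gamma)=\operatorname{ifat}_F(\gamma,\gamma)$.

Allowing any witness $g:X\to[0,1]$ gives the usual function $\operatorname{fat}_F(\gamma)$, so $\operatorname{ifat}_F\le\operatorname{fat}_F$.

**EXAMPLE (Convex classes and constants).** On a shattered set, the witness lies in the convex hull of the shattering functions. Otherwise a linear functional would separate it from them, and the function matching the signs of the coefficients would give a contradiction. Thus $\operatorname{ifat}_F=\operatorname{fat}_F$ for convex $F$. If instead $F$ contains the constant functions, we can round the witness to multiples of $\gamma$ and keep the points with the most common value. This gives $\operatorname{ifat}_F(\gamma/2)\ge\gamma\operatorname{fat}_F(\gamma)$.

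**EXAMPLE (Quantized classes).** A witness in $Q_\tau(F)=\{Q_\tau\circ f:f\in F\}$ takes values that are multiples of $\tau$. If $Q_\tau(f(x))$ lies strictly above or below such a value, then $f(x)$ does so by at least $\tau/2$. Hence

$$\operatorname{ifat}_{Q_\tau(F)}(\gamma)\le\operatorname{fat}_F(\tau/2)\quad\text{for every }\gamma>0 .$$

For the class $F$ of $1$-Lipschitz functions from $[0,1]$ to $[0,1]$, the right side is $O(1/\tau)$. Yet $Q_\tau(F)$ is not learnable, since small oscillations around $\tau/2$ produce every pattern of $0$ and $\tau$ on any finite set.

Our main result is the following characterization.

**THEOREM 3.** *For every class $F$ of $[0,1]$-valued functions, the following are equivalent.*

(a) *$m^{\rm err}_F(\varepsilon)$ is finite for all $\varepsilon>0$.*

(b) *$m^{\rm var}_F(\varepsilon)$ is finite for all $\varepsilon>0$.*

(c) *$\operatorname{ifat}_F(\varepsilon)$ is finite for all $\varepsilon>0$.*

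*They remain equivalent if "finite" is replaced throughout by "bounded by a polynomial in $1/\varepsilon$."*

## 3. LOWER BOUND

In Section 3.1, we pass from a shattered set to a subset on which the deviations from the witness take essentially two values. In Section 3.2, we show that these deviations cannot be distinguished from independent noise.

### 3.1. Reduction to Two Values

The next lemma uses the counting argument of Alon, Ben-David, Cesa-Bianchi, and Haussler [2]. Its conclusion is a form of Simon's strong shattering [18]; see [4] for related comparisons of dimensions.

**LEMMA 4.** *Let $A$ and $B$ be disjoint sets of size $k$, and let $L=\log(2dk^2)$. Suppose that for every set of coordinates, $U\subseteq(A\cup B)^d$ contains a vector whose entries lie in $B$ on exactly that set. Then there are $a\in A$, $b\in B$, and a set $S$ of at least $\lfloor d/L\rfloor/(k^2L)$ coordinates such that the restriction of $U$ to $S$ includes $\{a,b\}^S$.*

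*Proof.* A *cube* is a set $S$ of coordinates, possibly empty, together with a pair $(a_i,b_i)\in A\times B$ for each $i\in S$. A set of vectors *contains* the cube if its restriction to $S$ includes $\prod_{i\in S}\{a_i,b_i\}$. Call a set *separated* if any two of its members have a coordinate where one lies in $A$ and the other in $B$.

We claim that a separated set of size $(2dk^2)^t$ contains at least $2^t$ cubes. For $t=0$ it contains the empty cube. For $t\ge1$, split the set into pairs, and label each pair by a triple $(i,a,b)$ that separates it. Some triple occurs at least $(2dk^2)^{t-1}$ times. By induction, the vectors with $i$th entry $a$ contain at least $2^{t-1}$ cubes, as do those with $i$th entry $b$. None of these cubes uses coordinate $i$. Each cube common to both families yields a further cube when $(i,a,b)$ is adjoined. This proves the claim.

Now $U$ has a separated subset of size $2^d$, so it contains at least $2^{\lfloor d/L\rfloor}$ cubes. At most $(1+dk^2)^n\le2^{Ln}$ cubes use $n$ or fewer coordinates. Hence $U$ contains a cube on at least $\lfloor d/L\rfloor/L$ coordinates. Keep the coordinates that carry its most common pair. ∎

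### 3.2. The Lower Bound

Let $\zeta$ have density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Its distribution is in $\mathscr D$.

**LEMMA 5.** *Let $Z$ be a vector of $m$ independent copies of $\zeta$. If $v,v'\in\mathbb R^m$ differ by at most $1/k$ in each coordinate, then the distance between the distributions of $v+Z$ and $v'+Z$ is at most $\pi\sqrt m/(2k)$.*

*Proof.* The function $\sqrt p$ is absolutely continuous on $\mathbb R$, and the square of its derivative has integral $\pi^2/4$. Therefore $\int(\sqrt{p(t)}-\sqrt{p(t-u)})^2dt\le\pi^2u^2/4$, or equivalently

$$\int\sqrt{p(t)p(t-u)}\,dt\ge1-\pi^2u^2/8 .$$

The corresponding integral $\rho$ for the two product densities is thus at least $1-m\pi^2/(8k^2)$. By the Cauchy–Schwarz inequality, the distance is at most $\sqrt{1-\rho^2}\le\sqrt{2(1-\rho)}$. ∎

**THEOREM 6.** *Suppose $\operatorname{ifat}_F(\alpha,\beta)\ge d\ge1$, and put*

$$m_0=\frac1{17}\left(\frac d{\log^2(16d)}\right)^{1/3}.$$

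*If $\varepsilon<\alpha\beta/(\alpha+\beta)$, then $m_F^{\rm err}(\varepsilon)>m_0$. If $\varepsilon<\alpha\beta/2$, then $m_F^{\rm var}(\varepsilon)>m_0$.*

*Proof.* Suppose $1\le m\le m_0$, and set $k=\lceil10\sqrt m\rceil$ and $N=10m^2$. Take $d$ points shattered with witness $g\in F$. For each shattering function $f$, round the deviations $f(x_i)-g(x_i)$ toward zero into the sets

$$A=\{-\alpha-j/k:0\le j<k\},\qquad B=\{\beta+j/k:0\le j<k\}.$$

We have $k^2\le121m$ and $L=\log(2dk^2)\le2\log(16d)$. Thus $d\ge1228\,m^3L^2$, which gives $\lfloor d/L\rfloor\ge Nk^2L$.

By Lemma 4, there are a set $S$ of $N$ points and numbers $a\in[\alpha,1]$ and $b\in[\beta,1]$ with the following property. For each $T\subseteq S$, some $f_T\in F$ satisfies

$$f_T-g\in[b,\,b+1/k]\ \text{ on }T,\qquad f_T-g\in[-a-1/k,\,-a]\ \text{ on }S\setminus T.$$

Let $\xi$ be independent of $\zeta$, equal to $b$ with probability $a/(a+b)$, and equal to $-a$ otherwise. It has mean zero and variance $ab$. Consider two scenarios.

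*Scenario 0.* The target is $g$, the distribution $P$ is uniform on $S$, and the noise is $\xi+\zeta$. The noise density is a mixture of two translates of $p$, so the noise distribution is in $\mathscr D$.

*Scenario 1.* A set $T\subset S$ of size $N/2$ is chosen uniformly at random. The target is $f_T$ and the noise is $\zeta$. The distribution $P$ spreads mass $a/(a+b)$ uniformly over $T$, and the rest uniformly over $S\setminus T$.

We transform the sample of Scenario 1 into that of Scenario 0 in three steps. Denote the sample points by $x'_1,\dots,x'_m$.

First, replace $f_T(x'_j)$ by $g(x'_j)+\xi_j$, where $\xi_j=b$ if $x'_j\in T$ and $\xi_j=-a$ otherwise. By Lemma 5, this moves the distribution of the sample by at most $\pi/20$. The $\xi_j$ are independent copies of $\xi$, independent of $T$. Given these variables and $T$, each $x'_j$ is drawn uniformly from the half of $S$ indicated by $\xi_j$.

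Second, draw these points without replacement. This moves the distribution by at most $m^2/N=1/10$. After averaging over $T$, symmetry shows that the points form a uniformly random sequence of distinct elements of $S$, independent of the $\xi_j$.

Third, replace this sequence by independent uniform draws from $S$. This moves the distribution by at most $m^2/(2N)=1/20$, and gives Scenario 0.

The two sample distributions are therefore at distance less than $1/3$, so no algorithm identifies the scenario with probability $2/3$ in both. However, the noise variances differ by $ab\ge\alpha\beta$. Also, the error of $h=g$ is zero in Scenario 0, and in Scenario 1 it is at least $2ab/(a+b)\ge2\alpha\beta/(\alpha+\beta)$ for every $T$. An estimator with either of the stated accuracies would identify the scenario. ∎

Taking $\alpha=\beta=\gamma$ and $\varepsilon=\gamma^2/3$ shows that each of (a) and (b) implies (c), in both versions of Theorem 3.

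## 4. UPPER BOUND

In this section, we finish the proof of Theorem 3. A set $C\subseteq\{-1,1,*\}^m$ *shatters* a set $S$ of coordinates if its restriction to $S$ includes $\{-1,1\}^S$. We use the following result.

**THEOREM 7** [3]. *There is an absolute constant $c_0$ with the following property. If $m\ge2$ and $C\subseteq\{-1,1,*\}^m$ shatters no set of more than $d$ coordinates, then there is a set $W\subseteq\{-1,1\}^m$ with $\ln|W|\le c_0d\ln^2m$ such that every member of $C$ agrees with some member of $W$ in all its entries other than $*$.*

Fix $\gamma>0$ with $d=\operatorname{ifat}_F(\gamma)<\infty$. Fix an integer $J\ge1$, and let $\tau=2^{-J}$ and $G=\{0,\tau,\dots,1\}$. Assume that

$$m\ge JH/\tau^2,\qquad\text{where }H=1+c_0d\ln^2m. \tag{1}$$

We condition on the sample points $x_1,\dots,x_m$. Let $V\subseteq G^m$ be the restriction of $Q_\tau(F)$ to these points, and let $r_i=Q_\tau(h(x_i))$. Our aim is to estimate

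$$\Phi(v)=\sum_{i=1}^m|v_i-r_i|$$

from a noisy copy of $v\in V$.

For $g\in V$, label coordinate $i$ of each $v\in V$ by the sign of $v_i-g_i$ if $|v_i-g_i|\ge\gamma+\tau$, and by $*$ otherwise. A shattered set of coordinates gives an internally $(\gamma,\gamma)$-shattered set for $F$. Theorem 7 therefore provides $W_g\subseteq\{-1,1\}^m$ with $\ln(1+|W_g|)\le H$ such that every $v\in V$ has a $w\in W_g$ satisfying

$$w_i(v_i-g_i)\ge|v_i-g_i|-2(\gamma+\tau)\quad\text{for all }i. \tag{2}$$

Thus the distance to $g$ is nearly a maximum of a few linear functions, and so it can be estimated. To reach $r$, we interpolate between several witnesses $g$.

Call the numbers $\tau,2\tau,4\tau,\dots,1$ *levels*. A **plan** consists of two things:

- a list of witnesses $g^j\in V$ with levels $\lambda_j$, containing $8J\lambda/\tau$ witnesses of each level $\lambda$;
- for each $i$, two numbers $a_i\le r_i\le b_i$, each of which is $0$, $1$, or the $i$th entry of a designated witness.

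There are finitely many plans, and each satisfies

$$\sum_j1/\lambda_j=8J(J+1)/\tau\le16J^2/\tau. \tag{3}$$

Given a plan, write $r_i=\theta_ia_i+(1-\theta_i)b_i$ with $\theta_i\in[0,1]$, taking $\theta_i=1$ if $a_i=b_i$. Let

$$I_i(t)=\theta_i|t-a_i|+(1-\theta_i)|t-b_i|.$$

The difference $I_i(t)-|t-r_i|$ is nonnegative, is $2$-Lipschitz, and vanishes outside $(a_i,b_i)$. Hence

$$0\le I_i(t)-|t-r_i|\le2\delta_i(t),\qquad\text{where }\delta_i(t)=\big(\min(t-a_i,\,b_i-t)\big)_+. \tag{4}$$

Since $|t|$ and $|t-1|$ are affine on $[0,1]$, on that interval we can write

$$I_i(t)=\ell_i(t)+\sum_j\kappa_{ij}|t-g^j_i|.$$

Here $\ell_i$ is affine, and the weights $\kappa_{ij}\ge0$ vanish unless witness $j$ is designated at $i$. The absolute slope of $\ell_i$ plus $\sum_j\kappa_{ij}$ is at most $1$. Define the estimate and the cost of the plan by

$$T(y)=\sum_i\ell_i(y_i)+\sum_j\max_{w\in W_{g^j}}\sum_i\kappa_{ij}w_i(y_i-g_i^j),$$

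$$\operatorname{cost}(v)=\sum_i\big(I_i(v_i)-|v_i-r_i|\big)+2\sum_{i,j}\kappa_{ij}\big(\lambda_j-|v_i-g_i^j|\big)_+ .$$

Notice that $|T(y)-T(y')|\le\sum_i|y_i-y_i'|$. The second part of the cost charges for coordinates where $v$ is so close to a witness that noise can cheaply change the sign. The next proof is an offset argument of the kind used in [14].

**LEMMA 8.** *Let $\eta_1,\dots,\eta_m$ be independent, with mean zero and values in $[-2,2]$. For every plan and every $v\in V$,*

$$\mathbf E\operatorname{dist}\big(T(v+\eta),\,[\Phi(v)-2\gamma m,\ \Phi(v)]\big)\le\operatorname{cost}(v)+70J\tau m .$$

*Proof.* Using in each maximum the vector given by (2), and then applying (4), we get

$$T(v+\eta)\ge\Phi(v)-2(\gamma+\tau)m+\sum_ic_i\eta_i, \tag{5}$$

where the $c_i\in[-1,1]$ do not depend on $\eta$.

For the other direction, write $v_i-g_i^j=s_{ij}u_{ij}$ with $s_{ij}\in\{-1,1\}$ and $u_{ij}\ge0$. Then

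$$T(v+\eta)=\sum_iI_i(v_i)+\sum_ic_i'\eta_i+2\sum_jR_j, \tag{6}$$

where again the $c_i'\in[-1,1]$ do not depend on $\eta$, and

$$R_j=\max_{w\in W_{g^j}}\ \sum_{i:\,w_i\ne s_{ij}}\kappa_{ij}(-s_{ij}\eta_i-u_{ij}).$$

Hoeffding's lemma gives $\mathbf Ee^{t\eta_i}\le e^{2t^2}$. Bounding the maximum by a sum and using $\kappa_{ij}\le1$, we obtain

$$\mathbf E\exp\Big(\frac{\lambda_j}2(R_j)_+\Big)\le(1+|W_{g^j}|)\exp\Big(\frac{\lambda_j}2\sum_i\kappa_{ij}(\lambda_j-u_{ij})_+\Big).$$

By Jensen's inequality,

$$\mathbf E(R_j)_+\le2H/\lambda_j+\sum_i\kappa_{ij}(\lambda_j-u_{ij})_+.$$

Each of the linear noise terms in (5) and (6) has expected absolute value at most $2\sqrt m$. With (3), the expected distance is therefore at most

$$\operatorname{cost}(v)+2\tau m+4\sqrt m+64J^2H/\tau .$$

The lemma follows from (1). ∎

**LEMMA 9.** *For every distribution $\Pi$ on $V$, some plan has $\mathbf E_{v\sim\Pi}\operatorname{cost}(v)\le132J\tau m$.*

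*Proof.* For each coordinate $i$ and each $t\in G$, define $\Lambda_i(t)$ by

$$\mathbf E_{v\sim\Pi}\big(\Lambda_i(t)-|v_i-t|\big)_+=\tau. \tag{7}$$

There is a unique solution, and it lies in $[\tau,1+\tau]$.

Draw all the witnesses independently from $\Pi$. Say that witness $j$ is *usable at $i$* if $\lambda_j\le\Lambda_i(g_i^j)$. The *nodes* at $i$ are $0$, $1$, and the $i$th entries of the witnesses usable at $i$. Let $a_i$ be the largest node not exceeding $r_i$, and $b_i$ the smallest node not below it. Designate usable witnesses for them where needed. By (7), the second part of the cost has mean at most $2\tau m$ under $\Pi$, whatever witnesses were drawn.

To bound the first part, fix $i$ and drop the subscript from $\Lambda_i$ and $\delta_i$. We claim that with probability at least $1-2\tau$,

$$\text{every }t\in G\text{ is within }2\Lambda(t)\text{ of a node}. \tag{8}$$

Given $t$, let $z\in G$ minimize $\Lambda(z)+|z-t|/2$, and put

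$$B=\{z'\in G:|z'-z|<\Lambda(z)\}.$$

By minimality, each $z'\in B$ satisfies

$$\Lambda(z')\ge\Lambda(z)-|z'-z|/2\ge\Lambda(z)/2,\qquad |z'-t|\le\Lambda(z)+|z-t|\le2\Lambda(t).$$

Let $\lambda$ be the largest level not exceeding $\max(\Lambda(z)/2,\tau)$, so that $\lambda\ge\Lambda(z)/4$. Any witness of level $\lambda$ whose $i$th entry lies in $B$ is usable at $i$. By (7),

$$\Pi\{v_i\in B\}\ge\tau/\Lambda(z)\ge\tau/(4\lambda).$$

The probability that all $8J\lambda/\tau$ witnesses of this level miss $B$ is thus at most $e^{-2J}\le\tau^2$. Since $|G|\le2/\tau$, the claim follows.

Suppose (8) holds. No node lies in $(a_i,b_i)$, so $\Lambda(t)\ge\delta(t)/2$ for all $t\in G$. For each of the $J$ values $s=\tau,2\tau,4\tau,\dots,1/2$, cover the set

$$\{t\in G:s\le\delta(t)<2s\}$$

by eight intervals of length $s/4$. If one of these intervals contains a point $t$ of the set, then $\Lambda(t)\ge s/2$, and (7) shows that $v_i$ lies in that interval with probability at most $4\tau/s$. The set therefore contributes at most $2s\cdot8\cdot4\tau/s=64\tau$ to $\mathbf E\,\delta(v_i)$. These sets contain all points of $G$ at which $\delta$ is positive, so $\mathbf E\,\delta(v_i)\le64J\tau$.

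If (8) fails, we still have $\delta\le1/2$. By (4), the mean of the cost over both the witnesses and $v$ is at most

$$2(64J\tau+\tau)m+2\tau m\le132J\tau m.$$

Some choice of witnesses achieves this bound. ∎

**THEOREM 10.** *There is an absolute constant $c$ such that, if $\operatorname{ifat}_F(\gamma)=d<\infty$ and $0<\varepsilon<1$, then both $m_F^{\rm err}(\gamma+\varepsilon)$ and $m_F^{\rm var}(\gamma+\varepsilon)$ are at most*

$$c\,\frac{d+1}{\varepsilon^2}\log^5\frac{2(d+1)}\varepsilon .$$

*This holds also for dependent noise.*

*Proof.* By Lemma 9 and the minimax theorem for finite games, some distribution on plans has expected cost at most $132J\tau m$ at every $v\in V$. Let $\overline T$ be the average of $T$ under this distribution. Distance to an interval is convex, so $\overline T$ satisfies the inequality of Lemma 8 with right side $202J\tau m$.

Our estimate of the error is $\hat e(h)=\overline T(y)/m+\gamma$. Replacing the target by its quantization changes this estimate by at most $\tau/2$. For the quantized target $v$, the number $\Phi(v)/m$ is within $\tau$ of the sample mean of $|h-f|$. That mean has standard deviation at most $1/(2\sqrt m)\le\tau/2$. Hence

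$$\mathbf E\big(|\hat e(h)-\mathbf{er}_{P,f}(h)|-\gamma\big)_+\le204J\tau. \tag{9}$$

For the variance, the identity $\int_0^1|t-r|\,dr=t^2-t+1/2$, valid for $t\in[0,1]$, gives

$$\sigma^2=\mathbf E(y^2-y)+\frac12-\int_0^1\mathbf{er}_{P,f}(r)\,dr,$$

where $r$ is regarded as a constant hypothesis. Replace the first term by its sample mean, which has standard deviation at most $4/\sqrt m\le4\tau$, and replace $\mathbf{er}_{P,f}(r)$ by $\hat e(r)$. By (9) and convexity, the resulting estimate satisfies

$$\mathbf E\big(|\hat\sigma^2-\sigma^2|-\gamma\big)_+\le208J\tau.$$

Choose the least $J\ge1$ with $624J2^{-J}\le\varepsilon$. By Markov's inequality, each estimate has the required accuracy with probability at least $2/3$. Since $J=O(\log(2/\varepsilon))$ and $1/\tau=O(J/\varepsilon)$, condition (1) holds for an $m$ of the stated size. ∎

Taking $\gamma=\varepsilon$ completes the proof of Theorem 3.

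## 5. THE LIMITING ACCURACY

Theorems 6 and 10 measure the dimension at different scales. In this section, we close that gap as far as finiteness is concerned, using the two margins in Definition 2.

**THEOREM 11.** *For every class $F$,*

$$\inf\{\varepsilon>0:m_F^{\rm err}(\varepsilon)<\infty\}=\sup\frac{\alpha\beta}{\alpha+\beta},\qquad \inf\{\varepsilon>0:m_F^{\rm var}(\varepsilon)<\infty\}=\sup\frac{\alpha\beta}2 .$$

*The suprema are over the pairs with $\operatorname{ifat}_F(\alpha,\beta)=\infty$, and are zero if there are none. The same holds for dependent noise.*

We treat the two problems together. Given sample points $x_1,\dots,x_m$, write $f_i=f(x_i)$. For the error, let

$$\phi_i(t)=|t-h(x_i)|,\qquad\Gamma(\alpha,\beta)=\frac{2\alpha\beta}{\alpha+\beta}.$$

For the variance, let $\phi_i(t)=t^2$ and $\Gamma(\alpha,\beta)=\alpha\beta$. In either case, let $\Delta$ be the supremum of $\Gamma$ over the pairs with $\operatorname{ifat}_F(\alpha,\beta)=\infty$. The theorem asserts that the limiting accuracy is $\Delta/2$.

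On $(0,1]^2$, both functions $\Gamma$ are increasing in each argument and satisfy

$$\Gamma(\alpha,\beta)\le\min(1,2\alpha,2\beta),\qquad \partial_\alpha\Gamma+\partial_\beta\Gamma\le2. \tag{10}$$

Fix $\tau$ with $1/\tau$ an integer. A **bracket** is a product $\prod_i[l_i,u_i]\subseteq[0,1]^m$, where $l_i<u_i$ are multiples of $\tau$. Its $i$th **chord** $C_i$ is the affine function on $\mathbb R$ that agrees with $\phi_i$ at $l_i$ and $u_i$. The slope of a chord is at most $2$ in absolute value. By convexity, $C_i\ge\phi_i$ on $[l_i,u_i]$ and $C_i\le\phi_i$ outside $(l_i,u_i)$. Moreover,

$$C_i(t)-\phi_i(t)\le\Gamma(t-l_i,\,u_i-t)\qquad(l_i<t<u_i). \tag{11}$$

For $\phi_i(t)=t^2$ this is an identity. In the other case it holds because $\phi_i$ is $1$-Lipschitz.

Call a bracket **hollow** if every $g\in F$, whether or not it lies in the bracket, satisfies

$$\frac1m\sum_i\big(C_i(g_i)-\phi_i(g_i)\big)\le\Delta+5\tau .$$

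A hollow bracket may be very wide. For instance, $[0,1]^m$ is hollow for any $\{0,1\}$-valued class. In [1], Theorem 7 is used to cover a class by narrow brackets. Here we narrow a bracket only where some member of the class passes through its interior.

**LEMMA 12.** *There is a finite $K$, depending only on $F$, $\Gamma$, and $\tau$, such that for all $m\ge2$, the restriction of $F$ to any $m$ sample points is covered by at most $\exp(K\ln^2m)$ hollow brackets.*

*Proof.* Let $d^*$ be the sum of $\operatorname{ifat}_F(\alpha,\beta)$ over all multiples $\alpha,\beta$ of $\tau$ in $(0,1]$ with $\Gamma(\alpha,\beta)>\Delta$. It is finite by the definition of $\Delta$. We grow a tree of brackets from the root $[0,1]^m$, splitting every bracket that is not hollow.

Suppose $g\in F$ shows that a bracket is not hollow. By (10) and (11), there is a set $S$ of at least $\tau m$ coordinates on which

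$$l_i<g_i<u_i\quad\text{and}\quad\Gamma(g_i-l_i,\,u_i-g_i)>\Delta+4\tau .$$

Both arguments of $\Gamma$ then exceed $2\tau$. For $i\in S$, let $\alpha_i$ and $\beta_i$ be the largest multiples of $\tau$ not exceeding $g_i-l_i-\tau$ and $u_i-g_i-\tau$, respectively. They are positive. Each argument has been reduced by less than $2\tau$, so (10) gives $\Gamma(\alpha_i,\beta_i)>\Delta$.

For $f\in F$, label $i\in S$ by $1$ if $f_i\ge g_i+\beta_i$, and by $-1$ if $f_i\le g_i-\alpha_i$. Give every other coordinate the label $*$. Grouping the coordinates of a shattered set by the pair $(\alpha_i,\beta_i)$ shows that it has size at most $d^*$. Let $W$ be given by Theorem 7.

For each $w\in W$, form a child bracket as follows. At each $i\in S$, raise $l_i$ by $\tau$ if $w_i=1$, and lower $u_i$ by $\tau$ if $w_i=-1$. All widths remain positive. Suppose $w$ agrees with the labels of $f$. Then $w_i=1$ implies $f_i>g_i-\alpha_i\ge l_i+\tau$, and $w_i=-1$ implies $f_i<u_i-\tau$. So every member of $F$ in the parent lies in a child.

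The total width is $m$ at the root and falls by at least $\tau^2m$ in each generation. The depth is therefore at most $\tau^{-2}$, and the leaves give the cover with $K=c_0d^*/\tau^2$. ∎

*Proof (of Theorem 11).* Theorem 6 shows that no accuracy below $\Delta/2$ is attainable. For the converse, let

$$M=\max\frac1m\sum_iC_i(y_i),$$

where the maximum is over the brackets of Lemma 12. These brackets do not depend on the labels. By Hoeffding's inequality, except with probability $2\exp(K\ln^2m-\tau^2m/32)$, replacing each $y_i$ by $f_i$ changes every one of the averages by at most $\tau$. Some bracket contains $f$, and all are hollow. On this event, therefore,

$$-\tau\le M-\frac1m\sum_i\phi_i(f_i)\le\Delta+6\tau .$$

It follows that $M-\Delta/2$ is within $\Delta/2+7\tau$ of $\mathbf{er}_{P,f}(h)$ in the first problem, and of $\mathbf Ef^2$ in the second, with probability tending to $1$ as $m\to\infty$. The convergence is uniform in $h$, $f$, $P$, and the noise. In the second problem, we subtract this estimate from the sample mean of $y^2$, since $\sigma^2=\mathbf Ey^2-\mathbf Ef^2$. As $\tau$ can be arbitrarily small, the theorem follows. ∎

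The variance estimate in this proof has the simple form

$$\hat\sigma^2=\min_{(l,u)}\frac1m\sum_i(y_i-l_i)(y_i-u_i)+\frac\Delta2 .$$

Thus minimizing a *product* of two residuals, in place of a squared residual, estimates the noise level whenever any method does.

## 6. DISCUSSION

Our lower bound grows roughly as $d^{1/3}$ and our upper bound roughly as $d/\varepsilon^2$. The following examples show that, for noise in $\mathscr D$, neither can be improved except in its logarithmic factors.

**EXAMPLE (The exponent $1/3$).** Let $X=\{1,\dots,n\}^2$ and $d=n^2$. For $x=(i,j)$, put

$$p_x=\frac{1+i/n}{16},\qquad q_x=\frac j{64n},\qquad s_x=\frac{q_x}{p_x}.$$

The equation $u^2=s_xu+p_x$ has one root in $[-1/2,-1/8]$ and one in $[1/8,1/2]$. Let $F_1$ consist of all $f$ such that $f(x)-1/2$ is a root for every $x$, and let $F=F_1\cup\{1/2\}$. Then $\operatorname{ifat}_F(1/8)=d$. We show that $O(d^{1/3}+\varepsilon^{-2})$ examples suffice for both tasks.

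It is enough to decide whether $f\in F_1$, with probability at least $0.8$, from $O(d^{1/3})$ examples. After that, $f(x)$ has at most two possible values at each $x$. The chords through them give bounded unbiased estimates, so $O(\varepsilon^{-2})$ further examples suffice.

Write $u=f(x)-1/2$ and $z=y-1/2$, and define

$$Z_1=z,\qquad Z_2=z^2-s_xz,\qquad Z_3=z^3-(s_x^2+p_x)z .$$

If $f=1/2$, their conditional means do not depend on $x$. If $f\in F_1$, then $u^3=(s_x^2+p_x)u+q_x$, so their conditional means are

$$u,\qquad p_x+\sigma^2,\qquad q_x+3\sigma^2u+\mathbf E\eta^3.$$

Using primes for a second, independent example, let $\rho=\mathbf E\|x-x'\|_1/n$ and

$$e_2=\mathbf E\operatorname{sgn}(p_x-p_{x'})(Z_2-Z_2'),\qquad e_k=\mathbf E\operatorname{sgn}(q_x-q_{x'})(Z_k-Z_k')\quad(k=1,3).$$

All the $e_k$ vanish if $f=1/2$. If $f\in F_1$, then

$$e_2+e_3-3\sigma^2e_1=\mathbf E|p_x-p_{x'}|+\mathbf E|q_x-q_{x'}|\ge\rho/64 .$$

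Since $\sigma^2\le4$, this gives $\max_k|e_k|\ge\rho/896$.

From $m$ pairs of examples, we can estimate $\rho$ and all the $e_k$ to within $t=O(1/\sqrt m)$ with probability $0.9$. Suppose these estimates are accurate. If the estimate of $\rho$ exceeds $2000t$, then $f\in F_1$ exactly when some estimated $|e_k|$ exceeds $t$.

Otherwise $\rho=O(1/\sqrt m)$. Some $x_0$ satisfies $\mathbf E\|x-x_0\|_1\le n\rho$. By Markov's inequality, half the mass of $P$ then lies on $N=O(1+d/m)$ points. Taking $m$ to be a large constant times $d^{1/3}$ makes $N/m^2$ as small as we wish. By the birthday bound, a block of $m$ new examples then contains a repeated point with probability as close to $1$ as we wish.

The labels $y,y'$ at the first repetition in a block give a bounded unbiased estimate $(y-y')^2/2$ of $\sigma^2$. A constant number of blocks therefore estimates $\mathbf Ez^2-\sigma^2=\mathbf Eu^2$ to within $1/200$, with probability $0.9$. This quantity is zero if $f=1/2$ and at least $1/64$ if $f\in F_1$, so we can decide in this case too. ∎

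**EXAMPLE (The rate $d/\varepsilon^2$).** Let $d\ge1$, let $\varepsilon$ be sufficiently small, and put $b=1/(2\ln(1/\varepsilon))$. On $X=\{0,1\}^d\times\mathbb N$, let $F$ consist of the functions

$$f_{s,A}(u,n)=\tfrac12+b\,(-1)^{s\cdot u}\,1_A(n),\qquad s\in\{0,1\}^d,\quad A\subseteq\mathbb N .$$

On an internally shattered set the witness must equal $1/2$, and then $s$ determines the pattern. So $\operatorname{ifat}_F(\gamma)\le d$ for every $\gamma>0$. We show that both tasks require $\Omega(d/(\varepsilon^2\ln^4(1/\varepsilon)))$ examples.

Let $p$ be the density on $[-3/2,3/2]$ proportional to $\exp(-(|t|-1)_+/b)$, and let $p_\pm(t)=p(t\mp b)$. Choose a rational $\theta\in[3\varepsilon/b^2,\,4\varepsilon/b^2]$. For small $\varepsilon$ we have $b,\theta\le1/2$. Put

$$p_0=(1-\theta)p+\theta(p_++p_-)/2 .$$

Both $p$ and $p_0$ are densities of distributions in $\mathscr D$.

Let $P$ be uniform on $\{0,1\}^d\times\{1,\dots,N\}$, where $\theta N$ is an integer. In Scenario 0, the target is $1/2$ and the noise has density $p_0$. In Scenario 1, the noise has density $p$ and the target is $f_{s,A}$, for a uniformly random $s\ne0$ and a uniformly random $A\subseteq\{1,\dots,N\}$ of size $\theta N$. The variances differ by $\theta b^2\ge3\varepsilon$, and the errors of $h=1/2$ differ by $\theta b\ge3\varepsilon$.

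Fix the sample size $m$, and write $z=y-1/2$. As $N\to\infty$, the sample in Scenario 1 comes within distance $o(1)$ of a sample whose likelihood ratio against Scenario 0 is

$$R=\frac1{2^d-1}\sum_{s\ne0}\ \prod_{j=1}^m\big(1+(-1)^{s\cdot u_j}\psi(z_j)\big),\qquad\psi=\frac{\theta(p_+-p_-)}{2p_0}.$$

Indeed, the sampled values of $n$ are distinct with probability tending to $1$, and their indicators $1_A(n)$ tend to independent variables of mean $\theta$.

Let $\nu=\int\psi^2p_0$. On $[-3/2,3/2]$ we have $p_\pm\le ep$ and $p_0\ge p/2$. Outside this interval, each of $p_\pm$ has mass at most $\varepsilon$. Hence $\nu\le e^2\theta^2/2+\theta\varepsilon\le5\theta^2$. By orthogonality of the parities, in Scenario 0

$$\mathbf E(R-1)^2=\frac{(1+\nu)^m-1}{2^d-1}.$$

Distinguishing the scenarios for every $N$ requires $\frac12\mathbf E|R-1|\ge1/3$, and so

$$(1+\nu)^m\ge1+\tfrac49(2^d-1)\ge2^{4d/9}.$$

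Therefore $m=\Omega(d/\theta^2)$, as claimed. ∎

Unlike learnability, the property in Theorem 3 is not preserved by finite unions. On an infinite domain, the class of all $\{0,1\}$-valued functions has internal fat-shattering function zero. Adding the single constant function $1/2$ makes it infinite. By Theorem 11, the limiting accuracies are then $1/4$ for the error and $1/8$ for the variance, the same as for the class of all $[0,1]$-valued functions.

It matters that the shape of the noise is unknown. For gaussian noise of known variance, the estimator of Cai and Low [7] recovers the absolute error for every class, although only at a logarithmic rate. It would be interesting to characterize the classes for which polynomially many examples suffice in that setting. We also leave open the correct logarithmic factors in Theorems 6 and 10, and the best rate at which the limits in Theorem 11 can be approached.
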